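# A SHORT PROOF OF THE ACCURACY BOUNDS FOR ORACLE-POLYNOMIAL-TIME APPROXIMATION OF RADII

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p\in[1,\infty]$ be fixed, rational or infinite, and let a well-bounded convex body in $l_p^n$ be given by a weak separation or optimization oracle. Brieden, Gritzmann, Kannan, Klee, Lovász and Simonovits determined how accurately its diameter, circumradius, norm-maximum, width and inradius can be approximated in deterministic oracle-polynomial time, in some cases up to a logarithmic factor. For $p=2$ they showed that randomized algorithms achieve no better order.

We give a short elementary proof of both results. The limits on accuracy follow from one inequality for the hyperbolic cosine, with no use of volumes, spherical caps or entropy numbers. The algorithms follow from one averaging argument over a product set of directions, which extends a construction of Hsieh, Kothari, Pesenti and Trevisan. The proof leaves no logarithmic gap, and it covers randomized algorithms, with any fixed success probability above $1/2$, for every $p$.

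## §0. *Introduction*

By a *body* we mean a compact convex set $K\subset\mathbb R^n$ with interior points, where $n\ge2$. Five measurements of $K$ in the $l_p$ norm will be called *radii*. The *outer* radii are the diameter $d_p$, the circumradius $R_p$ and the norm-maximum $N_p(K)=\max_{x\in K}\|x\|_p$. The *inner* radii are the width $w_p$ and the inradius $r_p$. We ask how well they can be approximated in polynomial time when $n$ varies and $K$ is known through an oracle, in the sense of Grötschel, Lovász and Schrijver [GLS93].

The answer depends on a single exponent. With $1/p+1/p'=1$, put

$$q=\max\{p,2\}\ \text{ for an outer radius},\qquad q=\max\{p',2\}\ \text{ for an inner radius}.$$

The remaining terms are defined in Section 1. Logarithms are natural.

**MAIN THEOREM.** *Fix $p\in[1,\infty]$, rational or infinite, and one of the five $l_p$ radii $\varphi$. Let bodies be well-bounded and given by weak separation or weak optimization oracles.*

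(a) *If $q<\infty$, a deterministic oracle-polynomial-time algorithm approximates $\varphi$ with accuracy at least $\frac1{84}((\log n)/n)^{1/q}$. If $q=\infty$, such an algorithm approximates $\varphi$ with any prescribed relative error.*

(b) *If $q<\infty$, every randomized oracle-polynomial-time algorithm for $\varphi$ with a fixed success probability $\mu>1/2$ has accuracy $O(((\log n)/n)^{1/q})$, the constant depending on the algorithm. This also holds for strong oracles.*

*Table 1. The best order of accuracy, deterministic or randomized, with $\alpha=(\log n)/n$.*

| | $p=1$ | $1<p<2$ | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|---|
| $r_p,\ w_p$ | arbitrary | $\alpha^{1/p'}$ | $\alpha^{1/2}$ | $\alpha^{1/2}$ (†) | $\alpha^{1/2}$ (†) |
| $R_p,\ d_p,\ N_p$ | $\alpha^{1/2}$ (†) | $\alpha^{1/2}$ (†) | $\alpha^{1/2}$ | $\alpha^{1/p}$ | arbitrary |

The theorem contains both main results of Brieden *et al.* [BGK+01], namely their Table 1 and Theorem 4.7. In the entries marked (†), their algorithms lose a factor $(\log n)^{|1/2-1/p|}$, and they conjectured that the underlying polytopes could be improved.

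The deterministic Euclidean case of (b) goes back to Bárány and Füredi [BF87]. In [BGK+01] it is extended by two separate arguments. For randomized algorithms in $l_2$, following Lovász and Simonovits [LS92], a random spike is hidden on the ball and the measure of caps is estimated. For deterministic algorithms in $l_p$, the volume of a polytope with few vertices is bounded through Rademacher type and the entropy estimates of Carl and Pajor [Car85, CP88]. Khot and Naor [KN08] later proved the randomized bound for the $l_1$ diameter. We keep the hidden spike and claim no novelty when $q=2$. Our observation is that a random sign vector, attached to the $l_q$ ball, settles every case at once.

The algorithms of [BGK+01] use lattice points in coordinate blocks, an idea of Kochol [Koc94], followed in the cases (†) by several stages of Hadamard transforms. These constructions were developed further in [HHJL23] and [GHJL23]. The missing logarithmic factor was gained by randomization in [KN08] for $l_1$, and in the related settings of [HS12] and [GHJL23] for intermediate exponents.

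The work closest to our proof of (a) is that of Hsieh, Kothari, Pesenti and Trevisan [HKPT23], who construct deterministic sets of directions of the optimal order for $l_1$ and $l_2$. For $l_1$ they take tensor products of a short sign vector with a four-wise independent vector. We borrow that product, replace the sign vector by a lattice point as in Kochol's method, and average $p$th powers. This treats all $p<\infty$ together.

Apart from textbook inequalities and Bertrand's postulate, the proof quotes only the equivalence of weak separation and weak optimization. No result of [BGK+01] is used. The paper is arranged as follows.

1. Background.
   - 1.A Norms and radii.
   - 1.B Oracles and accuracy.
2. Limits on accuracy, with or without randomization.
3. Deterministic algorithms.
   - 3.A From directions to radii.
   - 3.B A product set of directions.
   - 3.C Assembling the algorithms.
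4. Counting oracle calls: a comparison.

## §1. *Background*

### §1.A. *Norms and radii*

Write $\mathbb B_p$ for the unit ball of $l_p^n$, $K^\circ$ for the polar of $K$, and $h_K(c)=\max_{x\in K}\langle c,x\rangle$ for its support function. By Hölder's inequality, $\|x\|_s\le n^{1/s-1/t}\|x\|_t$ for $x\in\mathbb R^n$ and $1\le s\le t\le\infty$, with equality for sign vectors.

The width $w_p(K)$ is the least $l_p$ distance between two parallel hyperplanes enclosing $K$, that is, the minimum of $h_{K-K}(c)$ over $\|c\|_{p'}=1$. Thus

$$w_p(K)=\max\{t: t\mathbb B_p\subset K-K\},\qquad d_p(K)=N_p(K-K).\tag{1}$$

A ball of radius $d_p(K)$ about any point of $K$ contains $K$, and the balls of $l_\infty$ are axis-parallel cubes. Hence

$$\tfrac12d_p\le R_p\le d_p,\qquad R_\infty=\tfrac12 d_\infty.\tag{2}$$

If $K=-K$, optimal inner and outer balls can be centred at $0$, so that

$$N_p(K)=R_p(K)=\tfrac12d_p(K),\qquad r_{p'}(K^\circ)=\tfrac12w_{p'}(K^\circ)=1/N_p(K).\tag{3}$$

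### §1.B. *Oracles and accuracy*

A *well-bounded* body comes with positive rationals $\underline r,\bar R$ such that $a_0+\underline r\mathbb B_2\subset K\subset\bar R\mathbb B_2$ for some unknown $a_0$. The input size is $n$ plus the binary length of these bounds and of any further data. An oracle call costs the time needed to write the question and read the answer, and answers have length polynomial in that of the question.

Let $K(\varepsilon)=K+\varepsilon\mathbb B_2$. The oracles take a rational tolerance $\varepsilon>0$, work with rational vectors, and make assertions of two kinds:

$$\text{(I)}\quad y\in K(\varepsilon),\qquad\qquad\text{(II)}\quad h_K(c)\le\langle c,y\rangle+\varepsilon .$$

Given $y$, a *weak separation oracle* either asserts (I) or returns $c$ with $\|c\|_\infty=1$ satisfying (II). Given $c$, a *weak optimization oracle* returns $y$ satisfying both. *Strong* oracles work with real vectors and $\varepsilon=0$. Rounding their answers shows that every well-bounded body has weak oracles.

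In [GLS93], (II) is required only of $K(-\varepsilon)=\{x:x+\varepsilon\mathbb B_2\subset K\}$, and the optimization oracle may report that this set is empty. For well-bounded bodies the two conventions are equivalent. Indeed, if $x\in K$ and $\delta\le\underline r$, then $x+(\delta/\underline r)(a_0-x)$ lies in $K(-\delta)$ and within distance $2\bar R\delta/\underline r$ of $x$. So one call with a smaller tolerance $\delta$, of polynomial length, gives an answer in our form.

**PROPOSITION 1.1** ([GLS93], Corollaries 4.2.7 and 4.4.7). *For well-bounded bodies, each of the two weak oracles can be simulated with the other in deterministic oracle-polynomial time.*

In particular, either oracle lets us compute $h_K(c)$ with any prescribed additive error.

An algorithm has *accuracy* $\lambda_1(n)/\lambda_2(n)$ with *success probability* $\mu$ if, for every body $K\subset\mathbb R^n$ and every oracle for $K$, its output $A$ satisfies

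$$\lambda_1(n)A\le\varphi(K)\le\lambda_2(n)A\tag{4}$$

with probability at least $\mu$. For deterministic algorithms $\mu=1$.

## §2. *Limits on accuracy, with or without randomization*

We need only one estimate, a classical tail bound for random signs (*cf.* [LT91], Chapter 4).

**LEMMA 2.1.** *Let $2\le q<\infty$ and $k\ge1$. Choose $\sigma$ uniformly from $\{-1,1\}^n$ and set $v=\sigma/(2k^{1/q})$. Then, for each $u\in\mathbb R^n$,*

$$\operatorname{prob}\big(|\langle u,v\rangle|>\|u\|_{q'}\big)\le2e^{-k}.$$

*Proof.* We may scale $u\neq0$ so that $\|u\|_{q'}=k^{1/q'}$. The event then reads $|\langle u,\sigma\rangle|>2k$. Since $1<q'\le2$, we have $\cosh t\le\exp(\min\{|t|,t^2\})\le\exp(|t|^{q'})$ for all real $t$. Therefore

$$E\,e^{\pm\langle u,\sigma\rangle}=\prod_i\cosh u_i\le e^k,$$

and Markov's inequality gives the bound. □

**THEOREM 2.2.** *Let $\varphi$ be an $l_p$ radius with $q<\infty$, and let $k\ge1$ be real. Suppose that, in dimension $n$, an algorithm approximates $\varphi$ with accuracy greater than $2(k/n)^{1/q}$ and success probability $\mu>1/2$. Suppose also that it makes at most $T$ oracle calls when $\underline r=1/n$ and $\bar R=n$. Then, for any of the oracles of Subsection 1.B,*

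$$T\ge(\mu-\tfrac12)e^k.$$

*Proof.* Take $v$ as in Lemma 2.1. We compare a fixed ball $B$ with a random body $K_v$:

$$\begin{aligned}
&\text{outer radii:}&& B=\mathbb B_q,&&K_v=\operatorname{conv}(B\cup\{v,-v\});\\
&\text{inner radii:}&& B=\mathbb B_{q'},&&K_v=\{x\in B:|\langle x,v\rangle|\le1\}.
\end{aligned}$$

For a given $q$, the second pair is polar to the first. All these bodies lie between $\frac1n\mathbb B_2$ and $n\mathbb B_2$.

*The radii are far apart.* In the outer case $p\le q$, and (3) gives

$$\frac{\varphi(B)}{\varphi(K_v)}\le\frac{N_p(\mathbb B_q)}{\|v\|_p}=\frac{n^{1/p-1/q}}{n^{1/p}/(2k^{1/q})}=2\Big(\frac kn\Big)^{1/q}.$$

In the inner case, this computation with $p'$ in place of $p$ gives, by polarity and (3), the same bound for $\varphi(K_v)/\varphi(B)$. In either case, no output satisfies (4) for both $B$ and $K_v$.

*The answers almost always agree.* Fix an oracle for $B$. For each $v$, choose an oracle for $K_v$ that repeats the answer for $B$ whenever that answer is valid for $K_v$. Consider one fixed question.

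In the outer case $K_v\supset B$, so an assertion (I) stays true. An assertion (II) stays true unless $|\langle c,v\rangle|>h_B(c)=\|c\|_{q'}$.

In the inner case $K_v\subset B$, so an assertion (II) stays true. For an assertion (I), fix $x\in B$ with $\|x-y\|_2\le\varepsilon$. The assertion stays true unless $|\langle x,v\rangle|>1\ge\|x\|_{q'}$.

By Lemma 2.1, the two oracles therefore answer the question differently with probability at most $2e^{-k}$.

*Conclusion.* Run the algorithm on $B$ and on $K_v$ with the same coin tosses, chosen independently of $v$. Once the tosses are fixed, the run on $B$ asks at most $T$ questions, none depending on $v$. If the oracles agree on all of them, the runs coincide. Thus the outputs differ with probability at most $2Te^{-k}$. Each run succeeds with probability at least $\mu$, so both succeed with probability at least $2\mu-1$, and then their outputs differ. Hence $2\mu-1\le2Te^{-k}$. □

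*Proof of the Main Theorem* (b). The inputs in Theorem 2.2 have size $O(n)$, so $T\le n^\ell$ for some constant $\ell\ge1$. Take $k=(\ell+1)\log n$. Once $n>1/(\mu-\frac12)$, we have $T<(\mu-\frac12)e^k$. The accuracy is then at most $2((\ell+1)(\log n)/n)^{1/q}$. □

## §3. *Deterministic algorithms*

Let $0<\lambda\le1$. Call a finite set $V=-V\subset\mathbb B_{p'}\setminus\{0\}$ *$\lambda$-norming for $l_p^n$* if

$$\max_{v\in V}\langle v,x\rangle\ge\lambda\|x\|_p\qquad\text{for all }x\in\mathbb R^n.$$

Equivalently, $\lambda\mathbb B_{p'}\subset\operatorname{conv}V\subset\mathbb B_{p'}$. As in [BGK+01], we first reduce the radii to such sets and then construct the sets.

### §3.A. *From directions to radii*

For a finite set $S\subset\mathbb Q^n$ containing $0$ and at least one other point, let

$$t_K(S)=\max\{t\ge0: a+tS\subset K\text{ for some }a\}.$$

This one convex program will serve for both inner radii.

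**LEMMA 3.1.** *Given $S$ and a well-bounded body $K$ with a weak oracle, one can compute $t_K(S)$ with any prescribed additive error in deterministic oracle-polynomial time.*

*Proof.* We must maximize $t$ over the compact convex set

$$L=\{(a,t)\in\mathbb R^{n+1}:t\ge0,\ a+tS\subset K\}.$$

Let $\beta=\max_{s\in S}\|s\|_\infty$. On $L$ we have $\|a\|_2\le\bar R$ and $t\le2\bar R/\beta$. Also, $L$ contains every $(a,t)$ with $\|a-a_0\|_2\le\underline r/2$ and $0\le t\le\underline r/(2n\beta)$. So $L$ is well-bounded, and by Proposition 1.1 it suffices to solve weak separation for $L$.

Let $z=(a,t)$ and $\varepsilon$ be given. If $t<0$, return $(0,-1)$. Otherwise, solve weak separation for $K$ at each point $a+ts$, $s\in S$, with tolerance $\delta=\varepsilon\underline r/(\|z\|_1+\bar R)\le\varepsilon$. If some $s$ produces a vector $c$, then $(c,\langle c,s\rangle)$, divided by its $l_\infty$ norm (which is at least 1), is a valid answer for $L$.

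In the remaining case $a+tS\subset K(\delta)$. With $\theta=\delta/(\underline r+\delta)$,

$$(1-\theta)K(\delta)+\theta a_0=(1-\theta)K+\theta(a_0+\underline r\mathbb B_2)\subset K.$$

Hence $(1-\theta)z+\theta(a_0,0)\in L$. This point is within $\theta(\|z\|_2+\bar R)\le\varepsilon$ of $z$, so we may assert $z\in L(\varepsilon)$. □

**LEMMA 3.2.** (a) *If $V$ is $\lambda$-norming for $l_p^n$, then*

$$\lambda N_p(K)\le\max_{v\in V}h_K(v)\le N_p(K),\qquad \lambda d_p(K)\le\max_{v\in V}\big(h_K(v)+h_K(-v)\big)\le d_p(K).$$

(b) *If $V\subset\mathbb Q^n$ is $\lambda$-norming for $l_{p'}^n$, then*

$$r_p(K)\le t_K(V\cup\{0\})\le r_p(K)/\lambda,\qquad w_p(K)\le\min_{v\in V}t_K(\{0,v\})\le w_p(K)/\lambda.$$

*Proof.* For (a), maximize the inequalities $\lambda\|x\|_p\le\max_v\langle v,x\rangle\le\|x\|_p$ over $K$ and over $K-K$.

For (b), let $P=\operatorname{conv}V$, so that $\lambda\mathbb B_p\subset P\subset\mathbb B_p$. The number $t_K(V\cup\{0\})$ is the largest $t$ for which a translate of $tP$ fits in $K$, which gives the first claim. Next, $t_K(\{0,v\})$ is the largest $t$ with $tv\in K-K$. Its minimum over $V$ is thus the largest $t$ with $tP\subset K-K$, and (1) gives the second claim. □

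### §3.B. *A product set of directions*

We shall cut a vector into $k$ blocks of length $m$. A single functional, applied to every block, compresses the vector to $\mathbb R^k$. There we can afford exponentially many directions. The first lemma supplies these directions, and the second supplies the functional.

**LEMMA 3.3.** *The set $Z=\{z\in\mathbb Z^k:\|z\|_1\le2k\}$ has at most $12^k$ elements. For each $1\le p<\infty$ and $y\in\mathbb R^k$, some $z\in Z$ satisfies*

$$\|z\|_{p'}\le2k^{1/p'},\qquad\langle z,y\rangle\ge k^{1/p'}\|y\|_p.$$

*Proof.* First, $|Z|\le\sum_{z\in\mathbb Z^k}2^{2k-\|z\|_1}=4^k3^k$. Now choose $w$ with $\|w\|_{p'}=2k^{1/p'}$ and $\langle w,y\rangle=2k^{1/p'}\|y\|_p$, and round its coordinates towards zero to obtain $z$. Then $\|z\|_{p'}\le2k^{1/p'}$, whence $\|z\|_1\le2k$. The rounding changes the inner product by at most $\|y\|_1\le k^{1/p'}\|y\|_p$. □

Let $m=2b+1$ be prime. Define a random vector $g\in\mathbb Q^m$ and a number $M$ as follows. When $p=2$, either definition may be used.

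- For $p\ge2$, let $g$ be uniform on the standard basis $e_1,\dots,e_m$, and let $M=1$.
- For $p\le2$, choose uniformly a polynomial $f$ of degree at most 3 over $\mathbb Z/m\mathbb Z$. Represent its values by integers in $[-b,b]$, and let $g=(f(1),\dots,f(m))/b$ and $M=m^{1/p'}$.

In both cases $g$ takes at most $m^4$ values, and $\|g\|_{p'}\le M$. The second distribution is Joffe's [Jof74], and we analyse it by the standard fourth moment method (see [Ber97]).

**LEMMA 3.4.** *For $1\le p<\infty$, $q=\max\{p,2\}$ and $x\in\mathbb R^m$,*

$$\big(E|\langle g,x\rangle|^p\big)^{1/p}\ge\tfrac13Mm^{-1/q}\|x\|_p.$$

*Proof.* For the first distribution, the left side equals $m^{-1/p}\|x\|_p$.

For the second, interpolation shows that any four or fewer coordinates of $g$ are independent and uniform on $\{j/b:|j|\le b\}$. Their odd moments vanish. Moreover $\tau:=Eg_i^2=(b+1)/(3b)\ge\frac13$, and so $Eg_i^4\le\tau\le3\tau^2$. For $X=\langle g,x\rangle$, expansion gives

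$$EX^2=\tau\|x\|_2^2,\qquad EX^4\le3\tau^2\|x\|_2^4.\tag{5}$$

Hölder's inequality $(EX^2)^3\le(E|X|)^2EX^4$ now yields

$$(E|X|^p)^{1/p}\ge E|X|\ge\sqrt{\tau/3}\,\|x\|_2\ge\tfrac13\|x\|_2.\tag{6}$$

Finally, $\|x\|_2\ge m^{1/2-1/p}\|x\|_p=Mm^{-1/2}\|x\|_p$. □

**THEOREM 3.5.** *Fix a rational $p\in[1,\infty)$ and let $q=\max\{p,2\}$. Given integers $1\le k\le n$, one can construct, deterministically and in time $12^kn^{O(1)}$, a set $V\subset\mathbb Q^n$ that is $\frac1{21}(k/n)^{1/q}$-norming for $l_p^n$.*

*Proof.* By Bertrand's postulate there is an odd prime $m$ with $n/k\le m\le3n/k$, and trial division finds it. For each $z\in Z$ and each value of $g$, form

$$z\otimes g=(z_1g,\dots,z_kg)\in\mathbb Q^{km}$$

and keep its first $n$ coordinates. Let $U=-U$ be the set of non-zero vectors so obtained.

Given $x\in\mathbb R^n\setminus\{0\}$, pad it with zeros and cut it into blocks $x^1,\dots,x^k\in\mathbb R^m$. Put $y=(\langle g,x^1\rangle,\dots,\langle g,x^k\rangle)$. Summing the $p$th power of the inequality in Lemma 3.4 over the blocks gives

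$$E\|y\|_p^p\ge\big(\tfrac13Mm^{-1/q}\|x\|_p\big)^p.$$

Fix a value of $g$ for which $\|y\|_p^p$ is at least its mean, and take $z$ for this $y$ from Lemma 3.3. The resulting vector $u$ satisfies

$$\langle u,x\rangle=\langle z,y\rangle\ge\tfrac13k^{1/p'}Mm^{-1/q}\|x\|_p,\qquad \|u\|_{p'}\le\|z\|_{p'}\|g\|_{p'}\le2k^{1/p'}M.$$

Thus $u\in U$, and

$$\frac{\langle u,x\rangle}{\|u\|_{p'}}\ge\frac{\|x\|_p}{6m^{1/q}}\ge\frac1{6\sqrt3}\Big(\frac kn\Big)^{1/q}\|x\|_p.$$

To obtain $V$, divide each pair $\pm u\in U$ by a rational number between $\|u\|_{p'}$ and $2\|u\|_{p'}$, and note that $12\sqrt3<21$. For fixed rational $p$, such a number is computable in polynomial time. The set $Z$ can be listed coordinate by coordinate, and $|U|\le12^km^4$, so the time bound follows. □

### §3.C. *Assembling the algorithms*

*Proof of the Main Theorem* (a). Let $q<\infty$. Apply Theorem 3.5 with $k=\lceil\log n\rceil$, to $l_p^n$ for an outer radius and to $l_{p'}^n$ for an inner one. In polynomial time this gives a $\lambda$-norming set with

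$$\lambda=\tfrac1{21}(k/n)^{1/q}\ge\tfrac1{21}((\log n)/n)^{1/q}.$$

The four quantities in Lemma 3.2 approximate $N_p,d_p,r_p,w_p$ with accuracy $\lambda$. By (2), the one for $d_p$ approximates $R_p$ with accuracy $\lambda/2$.

Proposition 1.1 and Lemma 3.1 compute these quantities with any additive error. Every radius is at least $\underline r/\sqrt n$, so each quantity is at least $\underline r/(21n)$, and any relative error can be achieved as well. Relative error $1/3$ costs a factor 2 in accuracy, leaving at least $\lambda/4$.

If $q=\infty$, use instead $V=\{\pm e_1,\dots,\pm e_n\}$, which is 1-norming for $l_\infty^n$. Lemma 3.2 then gives $N_\infty,d_\infty,r_1,w_1$ exactly, and $R_\infty=d_\infty/2$. Only the freely chosen error of computation remains. □

## §4. *Counting oracle calls: a comparison*

The proof of the Main Theorem is complete. Although randomization does not change the order of accuracy, it is noted in [BGK+01] that a randomized algorithm needs only linearly many calls for the Euclidean diameter and circumradius. The product set gives this too, since $g$ can be sampled instead of enumerated.

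**PROPOSITION 4.1.** *Fix a rational $p\in[1,2]$, and let $1\le k\le n$ be an integer. Each outer $l_p$ radius of a well-bounded body can be approximated with accuracy $\Omega(\sqrt{k/n})$ and success probability $3/4$, using $O(12^k)$ calls to a weak optimization oracle.*

*Proof.* Each lower bound in Lemma 3.2(a) uses the norming property at just one vector $x$, a longest vector of $K$ or of $K-K$. For this $x$, let $Y=\|y\|_p^p$ be as in the proof of Theorem 3.5, with $g$ drawn from the second distribution. Minkowski's inequality, (5) with $\tau\le1$, and (6) give

$$(EY^2)^{1/2}\le\sum_j\big(E\langle g,x^j\rangle^4\big)^{p/4}\le3^{p/4}\sum_j\|x^j\|_2^p\le3^{5/2}EY.$$

By the Paley–Zygmund inequality, $\operatorname{prob}(Y\ge\frac12EY)\ge(EY)^2/(4EY^2)\ge1/972$. Among 2000 independent samples of $g$, one therefore has $Y\ge\frac12EY$ with probability above $6/7$. This leaves room for the error in simulating the samples by coin tosses. Build $V$ from these samples alone. The proof of Theorem 3.5 then loses at most a factor 2 at $x$, and $|V|\le2000\cdot12^k$. Each $v\in V$ costs one call. □

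Taking $k$ to be a small multiple of $\log n$, we obtain accuracy $\Omega(\sqrt{(\log n)/n})$ for these radii with $O(n^\delta)$ calls, for each fixed $\delta>0$. We have not tried to recover the explicit Euclidean constants of [BGK+01], or its formulations in terms of covering numbers.

Finally, the condition $\mu>1/2$, which is part of the definition of randomized accuracy in [BGK+01], cannot be dropped. If $A\le\varphi(K)\le A/\lambda$, then a fair choice between the outputs $A$ and $A/\sqrt\lambda$ has accuracy $\sqrt\lambda$ with success probability $1/2$. Accordingly, the bound "$\le1/4$" printed in Theorem 2.7 of that paper should be read as "$<3/4$", in agreement with its Corollary 2.6.

## References

[Ber97] B. Berger. The fourth moment method. *SIAM J. Comput.*, 26 (1997), 1188–1207.

[BF87] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 2 (1987), 319–326.

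[BGK+01] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48 (2001), 63–105.

[Car85] B. Carl. Inequalities of Bernstein–Jackson-type and the degree of compactness of operators in Banach spaces. *Ann. Inst. Fourier*, 35 (1985), 79–118.

[CP88] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94 (1988), 479–504.

[GHJL23] J. Guan, S. He, B. Jiang and Z. Li. $\ell_p$-sphere covering and approximating nuclear $p$-norm. arXiv:2307.15616 (2023).

[GLS93] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, 2nd edition (Springer, Berlin, 1993).

[HHJL23] S. He, H. Hu, B. Jiang and Z. Li. Approximating tensor norms via sphere covering: bridging the gap between primal and dual. arXiv:2302.14219 (2023).

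[HKPT23] J.-T. Hsieh, P. K. Kothari, L. Pesenti and L. Trevisan. New SDP roundings and certifiable approximation for cubic optimization. arXiv:2310.00393 (2023).

[HS12] K. Hou and A. M.-C. So. Hardness and approximation results for $L_p$-ball constrained homogeneous polynomial optimization problems. arXiv:1210.8284 (2012).

[Jof74] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.*, 2 (1974), 161–162.

[KN08] S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*, 38 (2008), 1448–1463.

[Koc94] M. Kochol. Constructive approximation of a ball by polytopes. *Math. Slovaca*, 44 (1994), 99–105.

[LS92] L. Lovász and M. Simonovits. On the randomized complexity of volume and diameter. *Proc. 33rd IEEE FOCS* (1992), 482–491.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces* (Springer, Berlin, 1991).
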